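\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\begin{center}
\Large\bf Leave-Two-Arms-Out Inference for Factorial Matched Observational Studies: Shorter Intervals, Lower Bounds, and a Dimension Threshold
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In a factorial matched study, each matched set has one unit at each of $K$ dose combinations, or arms. The Neyman-type confidence intervals of Zhu et al.\ (2025) count as noise all variation in effects across sets that covariates do not explain. We ask how much of this cost is necessary when assignments are uniform within sets and independent across sets. We first construct an interval that predicts each set's estimate from the outcomes in $K-2$ of its own arms. It is asymptotically valid under a fourth-moment and nondegeneracy condition. For outcome vectors that follow a log-concave location model, we prove that it has the smallest limiting expected length among all valid intervals, up to a factor depending only on $K$ and the confidence level. We then let the sets' response profiles vary over an unknown smooth surface. On a sufficiently small patch of dimension at most $K-2$, not tangent to a coordinate axis, the limiting length stays bounded as the heterogeneity is scaled up. In dimension $K-1$ or more, if the effect varies and the profile has a positive continuous density and is independent of the covariates and noise, every valid interval grows at least in proportion to the heterogeneity. In this sense, matched quadruples can remove two hidden dimensions of heterogeneity and matched pairs can remove none. In one example, the gain over every conservative quadratic variance estimator is unbounded.
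\end{abstract}

\section{Introduction}

\subsection{Background}

\citet{zhu2025} extend matching to several treatments of general type. With two treatments, their design forms $I$ quadruples with dose patterns $(l,l)$, $(l,h)$, $(h,l)$, and $(h,h)$. Each factorial effect is estimated by averaging a weighted contrast $V_i$ over the quadruples, and their Theorem~1 gives a confidence interval for the finite-population effect.

No dose pattern is repeated within a set. Their variance estimator therefore compares the $V_i$ across sets, following the method of \citet{fogarty2018} for finely stratified experiments. This comparison mixes the randomization variance with real differences between the effects in different sets. Only the former contributes to the estimation error, yet the latter can dominate the reported standard error. We study how far the interval can be shortened without adding a modeling assumption to its coverage guarantee.

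\subsubsection{Motivating Example}

Consider two binary treatments and no covariates. Suppose that unit $j$ in set $i$ has potential outcomes
\begin{equation}\label{eq:example}
Y_{ij}(z_1,z_2)=\eta_i+\delta_i(2z_1-1)+\varepsilon_{ij},
\end{equation}
where $\eta_i,\delta_i\sim\mathcal N(0,\theta^2)$ and $\varepsilon_{ij}\sim\mathcal N(0,1)$ are drawn independently and then held fixed. Multiplied by $I$, the randomization variance of the first main effect estimator tends to $1$. The usual estimate of it tends to $1+4\theta^2$.

The other two factorial contrasts reveal that most of this estimate is heterogeneity. In every finite population, the estimators of the two main effects and of the interaction satisfy
\begin{equation}\label{eq:triangle}
\Var(\widehat\tau_1)\le \Var(\widehat\tau_2)+\tfrac14\Var(\widehat\tau_3).
\end{equation}
Estimating the right-hand side in the usual way replaces $1+4\theta^2$ by $2$. For $\theta\ge1/2$, the data are also compatible with a population in which the true value is $2$ (Proposition~\ref{prop:exact}). Our aim is to find out when such a gain is possible in general.

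\subsection{Our Contributions}

Throughout, the set size $K\ge2$ is fixed, assignments are uniform within sets and independent across sets, and $I\to\infty$. Length means expected length multiplied by $\sqrt I$.

\begin{itemize}
\item \textbf{(Inference)} We show that outcomes from the same set can serve as regressors in the variance estimator, provided that two arms are left out at a time and the omitted pairs form a connected graph. The resulting interval is valid under a fourth-moment and nondegeneracy condition (Theorem~\ref{thm:valid}).

\item \textbf{(Lower Bound)} Label each pair of arms by the residual variance of $V_i$ given the covariates and the other $K-2$ outcomes. Let $\beta$ be the largest label in a minimum spanning tree. In log-concave location models, the shortest valid interval has length of order $\sqrt\beta$, with constants depending only on $K$ and the confidence level (Theorem~\ref{thm:tree}). The lower bound allows any center and any method of construction.

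\item \textbf{(Dimension Threshold)} Heterogeneity confined to a sufficiently small smooth patch of dimension at most $K-2$, not tangent to a coordinate axis, has bounded cost however much it is scaled up. Under a density and an independence assumption, effect heterogeneity on a surface of higher dimension has a proportional cost for every valid interval (Theorem~\ref{thm:dim}). The patch may be curved, which can put the gain out of reach of all conservative quadratic variance estimators (Corollary~\ref{cor:quad}).
\end{itemize}

\section{A Brief Review of Existing Variance Estimators and Their Limitations}\label{sec:review}

Set $i$ contains $K$ units and $K$ distinct dose vectors, which we call arms. Let $\pi_i(a)$ be the unit that receives arm $a$. As in \citet{zhu2025}, the potential outcomes $Y_{ij}(a)$ are fixed and $\pi_1,\dots,\pi_I$ are independent uniform permutations. Let $G_i\in\R^p$ hold the fixed set-level information available for the analysis, such as doses and covariate means.

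Given known weights $c_{ia}$, define the $K\times K$ \emph{table} $A_i$, its \emph{observed vector} $U_i\in\R^K$, and the contrast $V_i$ by
\[
A_i(j,a)=c_{ia}Y_{ij}(a),\qquad U_{ia}=A_i(\pi_i(a),a),\qquad V_i=\one^TU_i .
\]
Write $\mu(A_i)=E(V_i)$ and $\nu(A_i)=\Var(V_i)$. The estimand and its estimator are
\[
\tau=\frac1I\sum_{i=1}^I\mu(A_i),\qquad \widehat\tau=\frac1I\sum_{i=1}^IV_i .
\]
All four estimands of \citet{zhu2025} have this form, with $K=4$ and weights determined by the dose gaps. The data are $O_i=(G_i,U_i)$, $i=1,\dots,I$. We write $U_{-ab}$ for $U$ with coordinates $a$ and $b$ deleted, $e_a$ for a coordinate vector, and $q=\Phi^{-1}(1-\alpha/2)$.

\begin{itemize}
\item \textbf{Approach 1 (Comparisons Between Sets):} One can use the sample variance of the $V_i$ \citep{imai2008}, regress them on a prespecified matrix \citep{fogarty2018,zhu2025}, or compare sets with similar covariates \citep{abadie2008,bai2025,bai2026}. \citet{bai2024} use the last idea for super-population effects in matched tuples. When the sets are sampled independently from a common law, perfect adjustment for $G$ gives the benchmark
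\[
\omega_0=E\Var(V\mid G).
\]
This still includes all effect heterogeneity between sets that $G$ does not explain.

\item \textbf{Approach 2 (Optimized Bounds):} \citet{aronow2014} obtain sharp variance bounds under complete randomization by maximizing over populations compatible with the data. Our lower bounds start from the same principle. \citet{mukerjee2018} and \citet{harshaw2026} study quadratic bounds for general designs, and \eqref{eq:triangle} yields a bound of that kind. Quadratic bounds use only the first two moments, so they can miss heterogeneity that is concentrated on a curved set.

\item \textbf{Approach 3 (Jackknife Bounds):} Inequalities in the style of \citet{efron1981} control a variance through small changes to the random input. \citet{park2026} develop a design-based jackknife for experiments with interference. Proposition~\ref{prop:swap} below belongs to this family. Such an inequality establishes conservativeness, but does not say whether a much shorter valid interval exists.
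\end{itemize}

The idea that several measurements of one item can separate noise from variation between items goes back at least to \citet{grubbs1948}, who assumed an additive model with independent errors. Here the coverage guarantee must rest on randomization alone.

\section{The Proposed Procedure: Leave-Two-Arms-Out Inference}\label{sec:procedure}

Exchanging the units in arms $a$ and $b$ leaves the other $K-2$ outcomes unchanged. If those outcomes predict $V_i$ well, the exchange cannot move $V_i$ by much. Moreover, exchanges along the edges of a connected graph generate every assignment.

For a connected graph $\Gamma$ on the arms, let
\[
\lambda(\Gamma)=\min\Big\{\sum_{ab\in\Gamma}(x_a-x_b)^2:\ \one^Tx=0,\ |x|=1\Big\}
\]
be its algebraic connectivity. When $K=4$, it equals $4$ for the complete graph, $2$ for a cycle, and $1$ for a star.

\begin{proposition}\label{prop:swap}
For every table $A_i$, every connected graph $\Gamma$, and all fixed functions $g_{ab}$,
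\[
\nu(A_i)\le\frac{2}{\lambda(\Gamma)}\sum_{ab\in\Gamma}E\{V_i-g_{ab}(G_i,U_{i,-ab})\}^2 .
\]
\end{proposition}

This also follows from the spectral gap theorem of \citet{caputo2010}, but the case we need is elementary. Proofs of all results appear in the supplementary material.

For an array $\omega=(\omega_{ab})$ of nonnegative numbers, define
\[
\Psi(\omega)=\min_{\Gamma\text{ connected}}\frac{2}{\lambda(\Gamma)}\sum_{ab\in\Gamma}\omega_{ab}.
\]
We estimate the prediction errors by binning. Partition $\R^{p+K-2}$ into equal cubes that tile a large centered box, together with one cell outside the box. The partition is nonrandom. As $I\to\infty$, the box grows to the whole space, the side of the cubes tends to zero, and the number of cells is $o(I)$. Let $\widehat\omega_{ab}$ be the mean squared residual from regressing $V_i$ on the cell indicators of $(G_i,U_{i,-ab})$. Define $\widehat\omega_0$ in the same way using $G_i$ alone. The proposed interval is
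\[
\widehat C_I=\Big[\widehat\tau-q\sqrt{\widehat v/I},\ \widehat\tau+q\sqrt{\widehat v/I}\Big],
\qquad \widehat v=\min\{\widehat\omega_0,\Psi(\widehat\omega)\}.
\]

\begin{condition}\label{cond}
(Fourth Moments and Nondegeneracy): There is a constant $C<\infty$ such that $I^{-1}\sum_iE(V_i^4)\le C$ and $I^{-1}\sum_i\nu(A_i)\ge1/C$ for all large $I$.
\end{condition}

A sequence of intervals $C_I=C_I(O_1,\dots,O_I)$ is \emph{valid} if $\liminf_IP(\tau\in C_I)\ge1-\alpha$ along every sequence of finite populations that satisfies Condition~\ref{cond}.

To compare lengths, we let the sets be independent draws from a common law, so that the $O_i$ are independent with some law $F$. We always assume $E_F(V^4)<\infty$. Define
\[
L(C,F)=\liminf_{I\to\infty}\sqrt I\,E_F|C_I|,\qquad L^*(F)=\inf_{C\text{ valid}}L(C,F).
\]
The infimum allows a procedure to be tailored to $F$, as long as it remains valid everywhere. Finally, set
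\[
\omega_{ab}=E_F\Var_F(V\mid G,U_{-ab}),\qquad
\beta=\min_{\Gamma\text{ connected}}\ \max_{ab\in\Gamma}\omega_{ab}.
\]

\begin{theorem}\label{thm:valid}
The interval $\widehat C_I$ is valid. For every $F$ with $E_F(V^4)<\infty$,
\[
L(\widehat C,F)=2q\sqrt{\min\{\omega_0,\Psi(\omega)\}}\ \le\ 2q\sqrt{2K^3\beta}.
\]
\end{theorem}

In particular, the limiting length never exceeds the benchmark $2q\sqrt{\omega_0}$ of Approach~1.

\section{Limits of Randomization-Based Inference}\label{sec:limits}

\subsection{The Shortest Valid Interval in Log-Concave Models}

The next result shows that, for a broad class of outcome laws, leave-two-arms-out prediction accounts for every possible gain beyond a constant factor.

\begin{theorem}\label{thm:tree}
Suppose that under $F$ we have $U=m(G)+X$, where $X$ is independent of $G$ and has a log-concave density on $\R^K$, and that $E_F(V^4)<\infty$. Then
\[
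(1-\alpha)\,c_K\sqrt\beta\ \le\ L^*(F)\ \le\ L(\widehat C,F)\ \le\ 2q\sqrt{2K^3\beta},
\]
where $c_K>0$ depends only on $K$. If $X$ is Gaussian, one may take $c_K=\sqrt{2/(25K)}$.
\end{theorem}

The constants do not depend on the covariance of $X$, which may be arbitrarily close to singular. Within this class, the benchmark of Approach~1 is therefore optimal up to constants exactly when $\beta$ is comparable to $\omega_0$. This always holds for pairs, where $\beta=\omega_{12}=\omega_0$. It fails in example~\eqref{eq:example} as $\theta\to\infty$.

\subsection{A Dimension Threshold for Hidden Heterogeneity}

We now allow heterogeneity of a nonlinear form. Let $F_\theta$ be the law of $(G,U)$ when
\begin{equation}\label{eq:profile}
U=\theta X+N,\qquad X\text{ independent of }(G,N),\qquad E|X|^4+E|N|^4<\infty .
\end{equation}
Here $\theta X$ represents an unobserved weighted response profile shared by the units in a set, and $N$ represents the remaining variation. Since $\omega_0\ge\theta^2\Var(\one^TX)$, the benchmark length grows linearly in $\theta$ whenever the effect $\one^TX$ is not constant.

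\begin{theorem}\label{thm:dim}
Assume \eqref{eq:profile}. Let $\M\subset\R^K$ be a connected, embedded $C^1$ manifold without boundary, of dimension $r$, on which $\one^Tx$ is not constant.
\begin{itemize}
\item[(a)] Suppose that $r\le K-2$ and that the tangent space at $x_0\in\M$ contains none of $e_1,\dots,e_K$. Then $x_0$ has a neighborhood $\M_0$ in $\M$ such that, if $X\in\M_0$ almost surely,
\[
L(\widehat C,F_\theta)\le C_0\,(E|N|^2)^{1/2}\qquad\text{for all }\theta>0 .
\]
The constant $C_0$ depends only on $\M_0$, $K$, and $\alpha$. If $\M$ is an affine subspace, one may take $\M_0=\M$.

\item[(b)] Suppose that $X$ has a positive continuous density with respect to surface measure on $\M$. Suppose also that either $r\ge K-1$, or $\M$ is an affine subspace parallel to some $e_a$. Then there is $c>0$ such that
\[
L^*(F_\theta)\ge c\,\theta\qquad\text{for all }\theta>0 .
\]
\end{itemize}
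\end{theorem}

The interval in part (a) is given no information about $\M$ or $r$. Part (b) holds however small $\M$ is, and even if the law of $X$ is known. For affine subspaces carrying a positive continuous density, the two parts cover all cases.

The lower bound comes from sets with one atypical unit. Suppose that $K-1$ units have profile $y$ and one has profile $y+t$. The observed vector is then one of the $K$ points $y+t_ae_a$. Starting from a point $y$ just off a hypersurface, one can typically reach the hypersurface along each of the $K$ coordinate directions. Randomization can thus move the observed vector around without ever leaving the surface, and the data cannot distinguish this movement from heterogeneity.

\begin{remark}\label{rem:lip}
The proof of part (a) uses only that $\one^TX$ is a Lipschitz function of $X_{-ab}$ for each edge $ab$ of some connected graph. These functions may depend on $G$, and hence on the doses, if their Lipschitz constants are bounded. Independence is not needed for this part. Some restriction on the global shape of $\M$ is necessary: the proof of part (b) also applies to a curve that contains the $K$ translates $S+t_ae_a$ of a segment $S$, where $t$ is not constant.
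\end{remark}

\begin{corollary}\label{cor:quad}
Take $K=4$ with no covariates. In \eqref{eq:profile}, let $N$ be standard normal and $X=(T,T^2,T^3,T^4)$, where $T$ is uniform on $(1,2)$. Then $\sup_\theta L(\widehat C,F_\theta)<\infty$. In contrast, let $S^2$ be any polynomial of degree at most two in $(U_1,\dots,U_I)$ that satisfies $E(S^2)\ge\Var(\widehat\tau)$ in every finite population. Then $I\,E_{F_\theta}(S^2)\ge c\,\theta^2$ for all $I$ and $\theta$, with an absolute constant $c>0$.
\end{corollary}

\subsection{An Exact Calculation for the Motivating Example}

\begin{proposition}\label{prop:exact}
Take $K=4$ and doses in $\{0,1\}^2$. Let $\widehat\tau_1,\widehat\tau_2,\widehat\tau_3$ be the estimators of \citet{zhu2025}, and let $S_k^2$ be $I^{-1}$ times the sample variance of the corresponding set-level contrasts.
\begin{itemize}
\item[(a)] Inequality \eqref{eq:triangle} holds in every finite population, and $E(S_2^2+S_3^2/4)\ge\Var(\widehat\tau_1)$.
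\item[(b)] In model \eqref{eq:example}, $IS_1^2\to1+4\theta^2$ and $I(S_2^2+S_3^2/4)\to2$ almost surely. If $\theta\ge1/2$, there is another law for the sets that gives the same law of the data and has $I\Var(\widehat\tau_1)\to2$ almost surely.
\end{itemize}
\end{proposition}

\section{Discussion}

Variance estimators designed for matched pairs remain valid for factorial matched sets, but they can lose an unbounded factor there. The additional arms carry information about the randomization variance, and Theorems~\ref{thm:tree} and~\ref{thm:dim} determine the order of the resulting gain in two classes of outcome laws.

Large gains require the units in a set to share something that $G$ does not capture. Examples are a family, a site, or matched covariates too numerous to include in $G$. If the $K$ outcomes are independent given $G$, then $\omega_{ab}$ is the sum of two arm variances and $\beta\ge\omega_0/K$.

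Our results have three limitations. First, they take uniform assignment as given, so they do not address bias from inexact matching or unmeasured confounding. Second, the statements about $\widehat C_I$ let $I\to\infty$ with the outcome law fixed, and binning may need large samples. Third, the constants in Theorem~\ref{thm:tree} are crude, especially outside the Gaussian case, and we do not claim that $\beta$ determines $L^*(F)$ for arbitrary $F$.

\appendix
\section{Supplementary Material: Proofs}

\subsection{Proof of Proposition \ref{prop:swap}}

Drop the index $i$. Center the columns and then the rows of $A$, and call the result $B$, with columns $B_a$. Then $V-\mu(A)=\sum_aB(\pi(a),a)$. For vectors $x,y$ with zero sum and for $a\ne b$,
\[
E(x_{\pi(a)}y_{\pi(a)})=\frac{x^Ty}{K},\qquad E(x_{\pi(a)}y_{\pi(b)})=-\frac{x^Ty}{K(K-1)} .
\]
Since $\sum_aB_a=0$, we recover the formula of \citet{hoeffding1951}:
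\begin{equation}\label{eq:hoeffding}
\nu(A)=\frac1{K-1}\sum_a|B_a|^2 .
\end{equation}

Let $V'$ be the contrast after exchanging the units in arms $a$ and $b$. Then $V-V'=x_{\pi(a)}-x_{\pi(b)}$ with $x=B_a-B_b$, so $E(V-V')^2=2|B_a-B_b|^2/(K-1)$. The exchange preserves both the law of $\pi$ and the value of $g=g_{ab}(G,U_{-ab})$. Hence
\[
4E(V-g)^2=2E(V-g)^2+2E(V'-g)^2\ge E(V-V')^2=\frac{2|B_a-B_b|^2}{K-1}.
\]
Each row of $B$ has zero sum, so $\sum_{ab\in\Gamma}|B_a-B_b|^2\ge\lambda(\Gamma)\sum_a|B_a|^2$. Sum over the edges and use \eqref{eq:hoeffding}. \qed

\subsection{Proof of Theorem \ref{thm:valid}}

\begin{lemma}\label{lem:bin}
Let $(W_i,V_i)$, $i\le I$, be independent, with $I^{-1}\sum_iE(V_i^4)\le C$. Let $g$ range over the functions that are constant on each cell of a nonrandom partition with $J=o(I)$ cells. Define
\[
\widehat R^2=\min_g\frac1I\sum_i\{V_i-g(W_i)\}^2,\qquad R^2=\min_g\frac1I\sum_iE\{V_i-g(W_i)\}^2 .
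\]
Then $\widehat R^2-R^2\to0$ in probability.
\end{lemma}

\begin{proof}
First suppose that $|V_i|\le M$. Both minima may then be restricted to $|g|\le M$. Write $\mathbb D(f)=I^{-1}\sum_i\{f(W_i,V_i)-Ef(W_i,V_i)\}$. Expanding the squares gives
\[
|\widehat R^2-R^2|\le|\mathbb D(V^2)|+\sum_{\text{cells }Q}\big\{2M|\mathbb D(V1_{W\in Q})|+M^2|\mathbb D(1_{W\in Q})|\big\}.
\]
With $p_Q=I^{-1}\sum_iP(W_i\in Q)$, the right-hand side has expectation at most
\[
M^2I^{-1/2}+3M^2\sum_Q\sqrt{p_Q/I}\le4M^2\sqrt{J/I}\to0 .
\]
In general, clip $V_i$ to $[-M,M]$. Both $\widehat R$ and $R$ are $L^2$ distances to a subspace, so each changes by at most the corresponding $L^2$ norm of the removed part. The expected square of that norm is at most $C/M^2$. Letting $I\to\infty$ and then $M\to\infty$ shows that $\widehat R-R\to0$ in probability. Finally, $R\le C^{1/4}$.
\end{proof}

\emph{Validity.} Fix a sequence of populations satisfying Condition~\ref{cond}, and let $\bar\nu=I^{-1}\sum_i\nu(A_i)$. Lemma~\ref{lem:bin} gives $\widehat\omega_{ab}=R_{ab}^2+o_P(1)$ and $\widehat\omega_0=R_0^2+o_P(1)$, where each $R^2$ is the average risk of a nonrandom predictor. Averaging Proposition~\ref{prop:swap} over $i$ gives $\Psi((R_{ab}^2))\ge\bar\nu$. Also $R_0^2\ge\bar\nu$, because the $G_i$ are fixed. The function $\Psi$ is Lipschitz, being a minimum of finitely many linear functions. Thus $\widehat v\ge\bar\nu-o_P(1)$. By Lyapunov's theorem, $\sqrt{I/\bar\nu}\,(\widehat\tau-\tau)$ converges in law to $\mathcal N(0,1)$. Since $\bar\nu\ge1/C$, validity follows.

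\emph{Length.} Now let the $O_i$ be independent with law $F$. Continuous functions with compact support are dense in $L^2$, and each is a uniform limit of functions constant on our cells. Hence $R_{ab}^2\to\omega_{ab}$ and $R_0^2\to\omega_0$. By Lemma~\ref{lem:bin}, $\widehat v\to\min\{\omega_0,\Psi(\omega)\}$ in probability. Because $E\widehat v\le E(V^2)$, the variables $\sqrt{\widehat v}$ are uniformly integrable. This proves the formula for $L(\widehat C,F)$.

For the last inequality, choose a spanning tree $\Gamma$ with $\omega_{ab}\le\beta$ on every edge. A unit vector with zero sum has two coordinates that differ by at least $K^{-1/2}$. The Cauchy--Schwarz inequality along the path between them gives $\lambda(\Gamma)\ge1/\{K(K-1)\}$. Therefore $\Psi(\omega)\le2K(K-1)^2\beta$. \qed

\subsection{A General Lower Bound}

\begin{lemma}\label{lem:hide}
Suppose that under $F$ we have $U=X+N$, with $X$ independent of $(G,N)$ and $E(V^4)<\infty$. Let $A$ be a random table, and let $H$ be the law of its observed vector under an independent uniform permutation. If $\kappa H\le\operatorname{Law}(X)$ as measures for some $\kappa\in(0,1]$, then
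\[
L^*(F)\ge(1-\alpha)\sqrt{\kappa\,E\nu(A)} .
\]
\end{lemma}

\begin{proof}
We may assume that $E\nu(A)>0$. Draw $(G,N)$ independently of $A$ and add $N^T$ to every row of $A$. This does not change $\nu(A)$, and the resulting data have a law $F'$ with $\kappa F'\le F$.

Generate the sets independently as follows. With probability $\kappa/2$, use the construction just given. Otherwise, draw $(G,U)$ from $(F-\kappa F'/2)/(1-\kappa/2)$ and take the table whose rows all equal $U^T$. The data $O_i$ then have law $F$. Given $O_i$, the second branch has probability at least $1/2$.

The error $\Delta_i=V_i-\mu(A_i)$ vanishes on the second branch. By the Cauchy--Schwarz inequality, $\{E(\Delta_i\mid O_i)\}^2\le E(\Delta_i^2\mid O_i)/2$. Consequently,
\[
s^2:=E\Var(\Delta_i\mid O_i)\ge\tfrac12E(\Delta_i^2)=\tfrac14\kappa\,E\nu(A).
\]
By the strong law, almost every sequence of sets satisfies Condition~\ref{cond}. For a valid procedure, Fatou's lemma gives $\liminf_IP(\tau\in C_I)\ge1-\alpha$, where the probability now also averages over the sets.

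Given the data, $\sqrt I(\widehat\tau-\tau)=I^{-1/2}\sum_i\Delta_i$ is a sum of independent variables. Almost surely, its conditional variance tends to $s^2$ and $I^{-1}\sum_iE(|\Delta_i|^3\mid O_i)$ stays bounded. Let $d_I\le1$ be the Kolmogorov distance between its conditional law and the normal law with the same mean and variance $s^2$. The Berry--Esseen theorem gives $d_I\to0$ almost surely. That normal law has density at most $1/(2s)$, and $\widehat\tau$ and $C_I$ are functions of the data. Hence
\[
P(\tau\in C_I\mid O_1,\dots,O_I)\le\frac{\sqrt I\,|C_I|}{2s}+2d_I .
\]
Taking expectations yields $L(C,F)\ge2s(1-\alpha)$.
\end{proof}

For $y,t\in\R^K$, let $A[y,t]$ be the table with first row $(y+t)^T$ and all other rows $y^T$. Its observed vector is $y+t_ae_a$, with $a$ uniform. Writing $\osc(t)=\max_at_a-\min_at_a$ and $\bar t$ for the mean of the $t_a$, we have
\begin{equation}\label{eq:atypical}
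\nu(A[y,t])=\frac1K\sum_a(t_a-\bar t)^2\ge\frac{\osc(t)^2}{2K}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:tree}}

The number $\beta$ concerns two arms at a time, whereas a table must be compatible with the data under every assignment. The following lemma bridges this gap.

\begin{lemma}\label{lem:geom}
Let $h_1,\dots,h_K\in\R^K$ be linearly independent. Split the indices into two nonempty groups, and call a pair \emph{crossing} if it has one index in each group. Suppose that for every crossing pair, the line through $h_a$ and $h_b$ meets the closed unit ball. Then there is $t\in\R^K$ with $\osc(t)=1$ and $|t_ah_a-t_bh_b|\le5$ for all $a,b$.
\end{lemma}

\begin{proof}
If $|h_a|\le5$ for some $a$, take $t=e_a$. Otherwise all $|h_a|>5$. Let $\phi_{ab}$ be the angle, at most a right angle, between the lines $\R h_a$ and $\R h_b$. For a crossing pair, computing the area of the triangle with vertices $0,h_a,h_b$ in two ways gives
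\[
|h_a||h_b|\sin\phi_{ab}\le|h_a-h_b|\le|h_a|+|h_b| .
\]
Thus $\sin\phi_{ab}\le2/5$. Any two indices are joined by a path of at most two crossing pairs. It follows that $\sin\phi_{a1}\le4/5$ and $\cos\phi_{a1}\ge3/5$ for every $a$.

Put $u=h_1/|h_1|$, $t_a=1/(u^Th_a)$, and $p_a=t_ah_a$. Then
\[
|t_a|\le1/3,\qquad |p_a|\le5/3,\qquad u^Tp_a=1 .
\]
Fix a crossing pair and a point $w=xh_a+(1-x)h_b$ with $|w|\le1$. Set $\gamma=x/t_a$ and $s=u^Tw=x/t_a+(1-x)/t_b$. Then
\[
1=\gamma(t_a-t_b)+st_b,\qquad w=\gamma(p_a-p_b)+sp_b .
\]
Since $|s|\le1$, the first identity gives $|\gamma||t_a-t_b|\ge2/3$. Both $w-su$ and $p_b-u$ are orthogonal to $u$. The second identity and the Cauchy--Schwarz inequality therefore give
\[
|\gamma||p_a-p_b|\le|w-su|+|s||p_b-u|\le|w||p_b|\le5/3 .
\]
Hence $t_a\ne t_b$ and $|p_a-p_b|\le\frac52|t_a-t_b|$ for every crossing pair. Using paths of length at most two, we obtain $|p_a-p_b|\le5\osc(t)$ for all pairs. Divide $t$ by $\osc(t)>0$.
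\end{proof}

The upper bounds in Theorem~\ref{thm:tree} follow from Theorem~\ref{thm:valid}. For the lower bound, assume that $\beta>0$. Let $\Sigma$ be the covariance matrix of $X$, and let $\Omega_{ab}$ be the $2\times2$ principal submatrix of $\Sigma^{-1}$ indexed by $a,b$. The residual from the linear regression of $(X_a,X_b)$ on $X_{-ab}$ has covariance $\Omega_{ab}^{-1}$. Therefore
\[
\omega_{ab}=E\Var(X_a+X_b\mid X_{-ab})\le\one^T\Omega_{ab}^{-1}\one
=\Big[\min_{x\in\R}\big|\Sigma^{-1/2}\{xe_a+(1-x)e_b\}\big|^2\Big]^{-1}.
\]
The graph of pairs with $\omega_{ab}<\beta$ is disconnected. The arms thus split into two nonempty groups with $\omega_{ab}\ge\beta$ for every crossing pair. Lemma~\ref{lem:geom} applies to $h_a=\sqrt\beta\,\Sigma^{-1/2}e_a$. After rescaling, it gives, for each $\rho>0$, a vector $t$ with
\begin{equation}\label{eq:t}
\osc(t)=\rho\sqrt\beta/5,\qquad |\Sigma^{-1/2}(t_ae_a-t_be_b)|\le\rho\quad\text{for all }a,b .
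\end{equation}

\emph{Log-concave case.} A log-concave density on $\R^K$ with mean zero and identity covariance is at least $2^{-8K}$ on the centered ball of radius $1/9$ \citep[Theorem 5.14]{lovasz2007}. Take $\rho=1/18$. Choose $y$ so that $\Sigma^{-1/2}(y+t_1e_1-EX)$ is uniform on the centered ball $\mathcal B$ of radius $1/18$. By \eqref{eq:t}, each $\Sigma^{-1/2}(y+t_ae_a-EX)$ is uniform on a translate of $\mathcal B$ inside the ball of radius $1/9$. Lemma~\ref{lem:hide} therefore applies to $A[y,t]$, with $N=m(G)$ and $\kappa=2^{-8K}\operatorname{vol}(\mathcal B)$. By \eqref{eq:atypical}, we may take $c_K=\sqrt{\kappa/(2K)}/90$.

\emph{Gaussian case.} Take $\rho=2/\sqrt K$, and let $\xi\sim\mathcal N(0,\Id-\one\one^T/K)$. Let $\Sigma_1$ be the covariance matrix of $(t_a\xi_a)_{a\le K}$. With $p_a=\Sigma^{-1/2}t_ae_a$, every unit vector $u$ satisfies
\[
u^T\Sigma^{-1/2}\Sigma_1\Sigma^{-1/2}u=\sum_a\{u^T(p_a-\bar p)\}^2\le K\rho^2/4=1 .
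\]
We can therefore draw $y\sim\mathcal N(EX,\Sigma-\Sigma_1)$ independently of $\xi$. Set $A(j,a)=y_a+t_a\xi_j$. Because $\xi$ is exchangeable, the observed vector has exactly the law of $X$. Because $\one^T\xi=0$, we have $\mu(A)=\one^Ty$, and so
\begin{equation}\label{eq:gauss}
E\nu(A)=E(t^T\xi)^2=\sum_a(t_a-\bar t)^2\ge\frac{\osc(t)^2}{2}=\frac{2\beta}{25K}.
\end{equation}
Apply Lemma~\ref{lem:hide} with $\kappa=1$. \qed

\subsection{Proof of Theorem \ref{thm:dim}}

\emph{Part (a).} Let $\mathcal T$ be the tangent space at $x_0$, and let $v_a$ be the projection of $e_a$ onto $\mathcal T^\perp$. These vectors are nonzero and span a space of dimension at least two. Join $a$ and $b$ when $v_a$ and $v_b$ are not parallel. The resulting graph $\Gamma$ is complete multipartite with at least two parts, so it is connected.

For an edge $ab$, we have $\mathcal T\cap\operatorname{span}(e_a,e_b)=\{0\}$. Hence there is $c>0$ such that $|w_{-ab}|\ge2c|w|$ for all $w\in\mathcal T$ and all edges. Since $\M$ is $C^1$, the unit secants of a sufficiently small neighborhood $\M_0$ lie within distance $c$ of the unit sphere of $\mathcal T$. If $\M$ is affine, this holds for $\M_0=\M$. Thus
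\[
|x_{-ab}-x'_{-ab}|\ge c|x-x'|\qquad(x,x'\in\M_0,\ ab\in\Gamma).
\]
On $\M_0$ we can therefore write $\one^Tx=f_{ab}(x_{-ab})$, where $f_{ab}$ has Lipschitz constant $\ell=\sqrt K/c$. Extend $f_{ab}$ to $\R^{K-2}$ with the same constant. Then
\[
|V-\theta f_{ab}(U_{-ab}/\theta)|\le|\one^TN|+\ell|N_{-ab}|\le(\sqrt K+\ell)|N| .
\]
Hence $\beta\le(\sqrt K+\ell)^2E|N|^2$ for every $\theta$, and Theorem~\ref{thm:valid} gives the result.

\emph{Part (b).} It suffices to find bounded random vectors $(y,t)$ with two properties:
\begin{itemize}
\item[(i)] $\osc(t)>0$ almost surely;
\item[(ii)] each $y+t_ae_a$ lies in a fixed compact subset of $\M$ and has a bounded density there.
\end{itemize}
Indeed, the density of $X$ is bounded away from zero on compact sets. By (ii), the observed vector of $A[y,t]$ then has a law $H$ with $\kappa H\le\operatorname{Law}(X)$ for some $\kappa>0$. Lemma~\ref{lem:hide}, applied to $\theta A[y,t]$ and $\theta X$, together with \eqref{eq:atypical}, gives
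\[
L^*(F_\theta)\ge(1-\alpha)\,\theta\sqrt{\kappa\,E\{\osc(t)^2\}/(2K)} .
\]

If $r=K$, or if $\M$ is affine and parallel to $e_a$, take $y$ uniform on a small ball in $\M$ and $t=\epsilon e_a$ with $\epsilon>0$ small.

Now let $r=K-1$, and let $n(x)$ be a local unit normal. The set $\mathcal U\subset\M$ on which $n(x)$ is not parallel to $\one$ is open. It is nonempty, since otherwise $\one^Tx$ would be constant on the connected manifold $\M$. There are two cases.

First, suppose that at some $x^*\in\mathcal U$ all coordinates of $n=n(x^*)$ are nonzero. For each $a$, the surface near $x^*$ is a $C^1$ graph $x_a=f_a(x_{-a})$, with $\nabla f_a(x^*_{-a})=-n_{-a}/n_a$. For $y\in\R^K$ near $x^*$, define $t_a(y)=f_a(y_{-a})-y_a$. Then $y+t_a(y)e_a\in\M$, and
\[
t_a(x^*+\epsilon n)=-\epsilon/n_a+o(\epsilon).
\]
The $n_a$ are not all equal. For a small fixed $\epsilon>0$, we thus have $\osc(t(y))>0$ on a small closed cube around $x^*+\epsilon n$. Take $y$ uniform on that cube. The point $y+t_a(y)e_a$ is the point of the graph above $y_{-a}$, and $y_{-a}$ is uniform on a cube in $\R^{K-1}$. This proves (i) and (ii).

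Otherwise, $\mathcal U$ is covered by the finitely many relatively closed sets $\{n_a=0\}$, so one of them has nonempty interior. Near a point of that interior, the surface is a graph $x_b=f(x_{-b})$ over a box, with $b\ne a$ and $\partial f/\partial x_a=0$. Take $y$ on the graph, with $y_{-b}$ uniform on a smaller box, and take $t=\epsilon e_a$ with $\epsilon>0$ small. Both $y$ and $y+\epsilon e_a$ lie on the graph, and (i) and (ii) hold. \qed

\subsection{Proof of Corollary \ref{cor:quad}}

On $(1,2)$, each coordinate of $X$ has derivative at least one as a function of $T$. Hence $\one^TX$ is a Lipschitz function of any single coordinate. The proof of Theorem~\ref{thm:dim}(a), with the complete graph, gives the first claim.

The functions $1,T,\dots,T^4$ are linearly independent, so the covariance matrix of $X$ has smallest eigenvalue $c'>0$. Let $\widetilde F$ be the Gaussian law with the same mean and covariance as $F_\theta$. Under $\widetilde F$, every $\omega_{ab}$ is at least $2c'\theta^2$, and so is $\beta$. Draw the sets independently from the Gaussian construction leading to \eqref{eq:gauss}, whose data have law $\widetilde F$. Since $S^2$ is quadratic and conservative,
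\[
I\,E_{F_\theta}(S^2)=I\,E_{\widetilde F}(S^2)\ge E\nu(A)\ge c'\theta^2/25 .
\]
This is the second claim. \qed

\subsection{Proof of Proposition \ref{prop:exact}}

Define sign vectors on the arms by $\chi_0=\one$, $\chi_1=2z_1-1$, $\chi_2=2z_2-1$, and the coordinatewise product $\chi_3=\chi_1\chi_2$. The vectors $\chi_k/2$ are orthonormal. For $k=1,2,3$ they are the weights of $\widehat\tau_1$, $\widehat\tau_2$, and $\widehat\tau_3/2$, respectively.

\emph{Part (a).} In a given set, let $\widetilde Y_a\in\R^4$ be the centered vector of the four units' potential outcomes under arm $a$. Put $D_k=\sum_a\chi_k(a)\widetilde Y_a/2$. By \eqref{eq:hoeffding}, the contrast with weights $\chi_k/2$ has variance
\[
\nu_k=\frac1{12}\Big(\sum_a|\widetilde Y_a|^2-|D_k|^2\Big)=\frac1{12}\sum_{l\ne k}|D_l|^2 .
\]
Thus $\nu_2+\nu_3-\nu_1=(|D_0|^2+2|D_1|^2)/12\ge0$. Summing over the sets proves \eqref{eq:triangle}. Moreover, $E(S_k^2)-\Var(\widehat\tau_k)$ equals $I^{-1}$ times the sample variance of the set-level effects, which is nonnegative.

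\emph{Part (b).} In model \eqref{eq:example}, the vector of four observed outcomes is centered Gaussian. Its covariance in the basis $(\chi_k/2)$ is $\operatorname{diag}(1+4\theta^2,1+4\theta^2,1,1)$. The two limits follow from the strong law.

For the second law, take
\[
Y_{ij}(a)=\eta_i'+\delta_i'\chi_1(a)+\xi_{ij}\chi_2(a)+\zeta_{ij}\chi_3(a),
\]
where $\eta_i',\delta_i'\sim\mathcal N(0,\theta^2-1/4)$ and $\xi_i,\zeta_i\sim\mathcal N(0,\Id-\one\one^T/4)$ are independent. By exchangeability, the last two terms contribute a centered Gaussian vector to the observed outcomes, with covariance
\[
(\Id-\chi_2\chi_2^T/4)+(\Id-\chi_3\chi_3^T/4).
\]
This is $\operatorname{diag}(2,2,1,1)$ in the same basis. Adding the first two terms gives the same law of the data as \eqref{eq:example}. Since $\xi_i$ and $\zeta_i$ have zero sum, their contribution has randomization mean zero. Hence $E(\nu_1)=2$, and the strong law gives $I\Var(\widehat\tau_1)\to2$. \qed

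\end{document}
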